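\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\text{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\text{KL}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}.}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Multidimensional Count Processes: Stationary Cox Processes That Can Be Marginalized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Walker integrated the hidden process out of a Poisson driven Cox process on the line, and left higher dimensions open. We show that marginalization is compatible with stationarity and mixing in every dimension $d\ge2$. In the plane, the Cox process driven by non-colliding Brownian paths is stationary and mixing, and on any bounded window its likelihood is a constant times a determinant with one row for each event. Its directing measure is singular, and there is a reason for this: if a stationary Cox process has such a likelihood and an intensity function with finite fourth moment, then the intensity takes at most two values and varies in one direction only. In any fixed dimension we then construct stationary, isotropic, mixing Cox processes with smooth intensities whose likelihood on a box can be computed to $b$ binary digits in time polynomial in $b$, the size of the data and the size of the box. They approximate every stationary isotropic Cox process with square integrable intensity, both in total variation on a given window and in Kullback--Leibler divergence per unit volume.
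\end{abstract}

\section{Introduction}

A Cox process is a Poisson process run with a random mean measure, and is the usual model for point patterns whose counts vary more than Poisson counts do. The price is paid in the likelihood. If the intensity function is $\Lambda$ and events $z_1,\ldots,z_M$ are seen in a window $W$, the likelihood is
$$p_X(z_1,\ldots,z_M)=\E\left[\prod_{i=1}^M\Lambda(z_i)\,\exp\left\{-\int_W\Lambda(z)\,dz\right\}\right],$$
an integral over an entire random field.

For shot noise intensities (M{\o}ller, 2003) this is a sum over all partitions of the events, and Baudin (1981) found it too large to use. For log Gaussian intensities (M{\o}ller et al., 1998) no closed form is known, while squared Gaussian fields lead to permanents (McCullagh and M{\o}ller, 2006). Spatial practice therefore rests on moment methods or on simulation of latent variables; see the review of M{\o}ller and Waagepetersen (2017). Simulation is needed even by the methods which avoid discretization error, such as Adams et al.\ (2009) and Gon\c{c}alves and Gamerman (2018).

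On the line more can be done. Wang and Walker (2023) took $\Lambda(t)=\beta_0+wY(t)$, with $Y$ a non-homogeneous Poisson process, and reduced the likelihood to an exponential factor times a polynomial in $(\beta_0,w)$ found by recursion. Their recursion follows the order of the events, and they close by asking for marginalization in several dimensions.

Some answers to this question are too easy. One may put independent levels on fixed cells, or dependent levels on a fixed tree of cells (Kolaczyk, 1999), but the model is then not stationary. A random shift of the cells restores stationarity, but their alignment persists to infinity and the model is not mixing. We therefore ask for a \emph{stationary and mixing} Cox process in dimension $d\ge2$ whose likelihood can be calculated directly. We know of no earlier example other than the Poisson process.

This paper gives two answers and explains why they take different forms. First, we let events be emitted by hidden sources which move on a line as non-colliding Brownian motions. The resulting planar Cox process is stationary and mixing, and
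$$p_X(z_1,\ldots,z_M)=p_X(\emptyset)\,\det\left[L(z_i,z_j)\right]_{i,j=1}^M$$
for a kernel $L$ which does not depend on the data. The process is anisotropic and has no intensity function. Second, we prove that no stationary mixing Cox process with an intensity function of finite fourth moment has a likelihood of this form, apart from the Poisson process. Third, we replace the determinant by a recursion over nested random grids. This gives stationary, isotropic, mixing Cox processes with smooth intensities, in any fixed dimension, whose likelihood on a box is computable to any number of digits in polynomial time. They approximate every stationary isotropic Cox process with square integrable intensity, including the usual Thomas and log Gaussian processes.

Determinant likelihoods go back to Macchi (1975). With Hermitian kernels they describe repulsion (Lavancier et al., 2015), while non-symmetric kernels allow attraction (Gartrell et al., 2019). On the line the determinantal and Cox families overlap in renewal processes; compare Kingman (1964) and Borodin (2008). The model of M{\o}ller and Vihrs (2022) is different from ours, since there only the hidden centres are determinantal. Our planar model uses the known multi-time correlations of non-colliding paths (Eynard and Mehta, 1998), and the new step is to read them as the moments of a directing measure. The nested grids combine upward recursion on a tree, as in Wong and Ma (2010), with the idea of Ornstein (1972) that fresh randomness at each level can make a hierarchical construction mixing.

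Section~\ref{model} fixes notation. Section~\ref{plane} derives the planar likelihood, and Section~\ref{rigid} gives the obstruction for intensity functions. Section~\ref{anyd} contains the construction in dimension $d$, its likelihood and the approximation theorem. Section~\ref{illus} works out a Poisson driven case in elementary functions.

\section{Model and Background}
\label{model}

Let $\xi$ be a locally finite random measure on $\R^d$, and given $\xi$ let $X$ be a Poisson process with mean measure $\xi$. We call $\xi$ the directing measure, and $\Lambda$ an intensity function if $\xi(dz)=\Lambda(z)\,dz$. On a bounded window $W$, the marginal likelihood is the density defined by
\begin{equation}
\label{lik}
p_X(z_1,\ldots,z_M)\,dz_1\cdots dz_M=\E\left[e^{-\xi(W)}\,\xi(dz_1)\cdots\xi(dz_M)\right],
\end{equation}
with $p_X(\emptyset)=\E\,e^{-\xi(W)}$. It can exist even when $\xi$ is singular. The moment densities $m_n$ of $\xi$ are defined in the same way, without the exponential factor.

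The expression inside the expectation in (\ref{lik}), divided by $M!$, is the conditional law of the events given $\xi$. By Bayes' theorem, the $r$th moment density of $\xi$ on $W$ given the data is therefore
\begin{equation}
\label{post}
p_X(z_1,\ldots,z_M,y_1,\ldots,y_r)\,/\,p_X(z_1,\ldots,z_M).
\end{equation}
So a method for the likelihood is also a method for posterior means and covariances.

A process is stationary if its law is invariant under translations, and isotropic if its law is invariant under rotations. A stationary process is mixing if any event becomes asymptotically independent of the translate of any other event by $v$, as $|v|\to\infty$. For $\xi$ it is enough that
\begin{equation}
\label{mix}
\E\,e^{-\xi(f)-\xi(g(\cdot-v))}\to \E\,e^{-\xi(f)}\ \E\,e^{-\xi(g)}
\end{equation}
for all bounded $f,g\ge0$ of bounded support, where $\xi(f)=\int f\,d\xi$. If $\xi$ is mixing then so is $X$. For both facts see Daley and Vere-Jones (2008, Section 12.3).

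For a Hilbert--Schmidt operator $K$ we use the regularized Fredholm determinant $\det_2(I-sK)$. It is an entire function of $s$, equal to $\exp(-\sum_{k\ge2}s^k\,\text{tr}\,K^k/k)$ for small $s$. It is continuous in $K$ for the Hilbert--Schmidt norm, and is non-zero exactly when $I-sK$ is invertible (Simon, 2005, Chapter 9).

\section{Marginal Probabilities in the Plane}
\label{plane}

\subsection{Determinantal Moments}

We begin with a version of Macchi's formula. It has to allow a kernel which is unbounded, is not symmetric, and has diagonal values unrelated to its values nearby. We write $K$ both for the kernel and for its integral operator on $L^2(W)$.

\head{Theorem 1}
Let $W$ be bounded and let $K$ be a Borel function on $W\times W$ such that $K(z,z)$ is integrable and
$$\sup_{z\in W}\int_W\left\{|K(z,y)|^2+|K(y,z)|^2\right\}dy<\infty.$$
Suppose that $m_n(z_1,\ldots,z_n)=\det[K(z_i,z_j)]$ for all $n$, and that $\E\,e^{s\xi(W)}<\infty$ for all $s>0$. Then $I-K$ is invertible and, almost everywhere,
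\begin{equation}
\label{detlik}
p_X(z_1,\ldots,z_M)=e^{-\int_WK(z,z)\,dz}\ {\det}_2(I-K)\ \det\left[L(z_i,z_j)\right]_{i,j=1}^M,
\end{equation}
where
$$L(z,z')=K(z,z')+\int_WK(z,y)\left[(I-K)^{-1}K(\cdot,z')\right](y)\,dy.$$
Given data $\mathbf z=(z_1,\ldots,z_M)$, the moment densities of $\xi$ on $W$ are again determinants, with kernel
$$L(y,y')-L(y,\mathbf z)\,L(\mathbf z,\mathbf z)^{-1}L(\mathbf z,y').$$

\medskip\noindent
A proof is given in the Appendix. The posterior kernel has the form of the kriging covariance. Related conditioning formulas for thinned determinantal processes appear in Claeys and Glesner (2023).

\subsection{Non-colliding Paths}

Write $z=(t,x)$. For $\nu>0$ the extended sine kernel is
$$k(t,x)=\frac1{2\pi}\int_{-\pi\nu}^{\pi\nu}e^{-tu^2/2+iux}\,du-\mathbf 1(t>0)\,\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}},$$
so that $k(0,0)=\nu$. We use the following published result; see Spohn (1987), Nagao and Forrester (1998), and Katori and Tanemura (2010). There is a measurable process $(\Xi_t)_{t\in\R}$ of point configurations on the line, Dyson's system of non-colliding Brownian motions with density $\nu$, such that for distinct times $t_1,\ldots,t_n$,
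\begin{equation}
\label{dyson}
\E\left[\Xi_{t_1}(dx_1)\cdots\Xi_{t_n}(dx_n)\right]=\det\left[k(z_j-z_i)\right]dx_1\cdots dx_n.
\end{equation}
At a single time, $\Xi_t$ is determinantal with the positive semidefinite kernel $k(0,x'-x)$.

Let $\beta$ and $w$ be bounded non-negative Borel functions on the plane, which may involve covariates. Events occur at a background rate $\beta$, and each hidden particle emits events at its current position at rate $w$. Thus
\begin{equation}
\label{xi}
\xi(dz)=\beta(z)\,dz+w(z)\,Y(dz),\qquad Y(dt,dx)=dt\ \Xi_t(dx).
\end{equation}

\head{Theorem 2}
On every bounded window, the Cox process directed by (\ref{xi}) has the likelihood and posterior moments of Theorem 1, with
$$K(z,z')=\beta(z)\,\mathbf 1(z=z')+w(z)\,k(z'-z).$$
If $\beta=\beta_0\ge0$ and $w>0$ are constants, the process is stationary and mixing under all translations of the plane, and is not Poisson. Its pair correlation function is
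$$1-w^2\,k(z)\,k(-z)/(\beta_0+w\nu)^2.$$

\head{Proof}
Time is integrated against Lebesgue measure in $Y$, so coincident times contribute nothing to its moments. By Fubini's theorem, the right side of (\ref{dyson}) is the $n$th moment density of $Y$. Expanding a product of $n$ copies of (\ref{xi}) gives
$$m_n=\sum_{S\subset\{1,\ldots,n\}}\ \prod_{i\notin S}\beta(z_i)\ \det\left[w(z_i)\,k(z_j-z_i)\right]_{i,j\in S}=\det\left[K(z_i,z_j)\right].$$
The first term of $k$ is locally bounded. The square of the second has integral $(4\pi t)^{-1/2}$ over $x$, which is integrable at $t=0$. So $K$ meets the conditions of Theorem 1.

Let $W\subset[-T,T]^2$ and $Z=\Xi_0([-T,T])$. Hadamard's inequality bounds the $n$th factorial moment of $Z$ by $(2T\nu)^n$. By Jensen's inequality over time,
$$\E\,e^{sY(W)}\le \E\,e^{2TsZ}\le\exp\left\{2T\nu\left(e^{2Ts}-1\right)\right\}.$$
Hence Theorem 1 applies.

Now take $\beta$ and $w$ constant, and put $a=\pi\nu$. Replacing $k$ by $\tilde k(t,x)=e^{a^2t/2}k(t,x)$ changes no determinant, and
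$$\pi\tilde k(t,x)=
\begin{cases}
\int_0^a e^{-|t|(a^2-u^2)/2}\cos(ux)\,du&\text{for}\ t\le0\\
-\int_a^\infty e^{-t(u^2-a^2)/2}\cos(ux)\,du&\text{for}\ t>0.
\end{cases}$$
Since $|a^2-u^2|\ge a|a-u|$, both integrals are at most $2/(a|t|)$ in modulus. The exponential weights are monotone and at most one, so both are also at most $2/|x|$. Thus $\tilde k(z)=O(1/|z|)$.

For bounded $f\ge0$ of bounded support, $f\xi$ is again of the form (\ref{xi}). The case $M=0$ of (\ref{detlik}) gives
$$\E\,e^{-\xi(f)}=e^{-(\beta_0+w\nu)\int f}\ {\det}_2(I-K_f),$$
where $K_f$ has kernel $wf(z)\tilde k(z'-z)$ on the support of $f$. This is unchanged when $f$ is translated, so $\xi$ is stationary. For $f+g(\cdot-v)$ and large $v$, the operator has two diagonal blocks, $K_f$ and a translate of $K_g$. Its other two blocks have Hilbert--Schmidt norm $O(1/|v|)$, and continuity of $\det_2$ gives (\ref{mix}).

Finally, the pair correlation function is $m_2/m_1^2$. At $(t,0)$ it grows like $t^{-1/2}$ as $t\downarrow0$, so $X$ is not Poisson.
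\done

The cost of (\ref{detlik}) is $M^2$ evaluations of $L$ and $O(M^3)$ arithmetic operations. As for ordinary determinantal processes, finding $L$ and the normalizing constant is a linear problem which involves the window and the parameters but not the data.

\section{Processes with an Intensity Function}
\label{rigid}

The measure $Y$ lives on curves. One would like to thicken the curves, or to find some other random intensity function, and still keep the determinant. The next theorem shows that this cannot be done. It makes no assumption of symmetry, continuity or translation invariance on the kernel, and uses only patterns of at most four events.

\head{Theorem 3}
Let $d\ge2$ and let $X$ be a Cox process whose intensity function $\Lambda$ is measurable and stationary, with $\E\,\Lambda(0)^4<\infty$. Suppose that on some non-empty bounded open window $W$, for some $L:W\times W\to\mathbb C$,
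$$p_X(z_1,\ldots,z_M)=p_X(\emptyset)\,\det\left[L(z_i,z_j)\right]$$
almost everywhere, for $M=1,2,3,4$. Then $\Lambda(0)$ takes at most two values, and there is a unit vector $e$ such that, for every $z$,
$$\Lambda(z)=\Lambda\big((e\cdot z)\,e\big)\quad\text{almost surely}.$$
In particular, if $X$ is mixing then it is a Poisson process.

\medskip\noindent
A proof is given in the Appendix. The idea is that the signs of a suitably normalized kernel arrange nearby points in a linear order. In two dimensions any such order must interleave points near one location with points near another, and a $4\times4$ determinant then forces the intensities at the two locations to coincide.

The exceptional case does occur. Let $\eta$ be a stationary Markov chain on $\{0,1\}$ with mean $p$, let $u(t)=\text{P}(\eta(t)=1\mid\eta(0)=1)$, and take $\Lambda(z)=\beta_0+w\,\eta(e\cdot z)$. For $t_1<\cdots<t_n$, subtracting from each row the next one shows that
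$$\det\left[p-\mathbf 1(t_i<t_j)\,u(t_j-t_i)\right]=p\prod_{i<n}u(t_{i+1}-t_i)=\E\prod_i\eta(t_i).$$
So Theorem 1 applies to this intensity.

\section{Marginalization in Any Dimension}
\label{anyd}

\subsection{Nested Random Grids}

Fix $d\ge2$. Let $G$ be the rotation group $SO(d)$, or the trivial group if isotropy is not wanted. Let $\mu$ be the law of $\omega=(R,u)$, where $R$ and $u$ are independent and uniform on $G$ and $[0,1]^d$.

Define a smooth step by $\sigma(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, with $\sigma=0$ to the left and $\sigma=1$ to the right. For $0<\delta\le1/4$ put
$$\chi_\delta(y)=\prod_{i=1}^d\sigma\left(\frac{y_i}{\delta}-1\right)\sigma\left(\frac{1-y_i}{\delta}-1\right).$$
This function vanishes outside $[\delta,1-\delta]^d$, equals one on $[2\delta,1-2\delta]^d$, and has integral $(1-3\delta)^d$. A \emph{pattern} is a function $\chi_\delta P^2$, with $\delta$ rational and $P$ a polynomial with rational coefficients.

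The parameters of the model are a rational $\beta_0>0$, finitely many patterns $f_a$ with positive rational probabilities $\pi_a$, and integers $\ell_0,\kappa\ge1$. Set
$$\delta_k=\frac1{3(k+\kappa)^2},\qquad \ell_k=\frac{d\,\ell_{k-1}}{\delta_k}\quad(k\ge1),\qquad s_k=\left(\frac{k+\kappa}{k+\kappa+1}\right)^d\quad(k\ge0).$$
Then $\ell_k\ge2^k$ and $s_{k-1}=s_k\int\chi_{\delta_k}$. The level $k$ grid with parameter $\omega$ consists of cubes of side $\ell_k$, called tiles. Tile $j\in\mathbb Z^d$ has coordinate map and corner
$$y_{k,\omega,j}(z)=R^{-1}z/\ell_k-j-u,\qquad c_{k,\omega,j}=\ell_kR(j+u),$$
and is the set where its coordinates lie in $[0,1]^d$.

The field $\Lambda_n$ is generated as follows, all draws being independent.
\begin{enumerate}
\item Draw a level $n$ grid from $\mu$ and keep each tile with probability $s_n$.
\item A kept tile of level $k\ge1$, with coordinate map $y$, draws its own level $k-1$ grid from $\mu$. It keeps a tile of that grid having corner $c$ with probability $\chi_{\delta_k}(y(c))$. These are its children.
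\item A kept tile of level $0$ draws a pattern $f_a$ with probability $\pi_a$. On that tile $\Lambda_n(z)=\beta_0+f_a(y(z))$. Off all such tiles $\Lambda_n=\beta_0$.
\end{enumerate}
A child has diameter at most $\delta_k\ell_k$, so it lies inside its parent. Hence kept tiles of one level do not overlap, and $\Lambda_n$ is smooth and bounded. The law of a random grid is invariant under translations and under $G$, and so the same holds for the whole construction.

On average the children fill the fraction $\int\chi_{\delta_k}$ of their parent, so the kept tiles of level $k\le n$ fill the fraction $s_k$ of space. By stationarity, for every $z$ and $A\subset[0,1]^d$,
\begin{equation}
\label{cover}
\text{P}\left(z\ \text{lies in a kept level}\ k\ \text{tile, with coordinates in}\ A\right)=s_k\,|A|.
\end{equation}

\subsection{Convergence and Mixing}

The top grid of $\Lambda_n$ extends to infinity. We remove it by letting $n$ grow.

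\head{Lemma 1}
There is a smooth random field $\Lambda$, with $\beta_0\le\Lambda\le\beta_0+\max_a\|f_a\|_\infty$, whose law on any ball of radius $r$ is within $12\,d\,r\,2^{-n}$ of that of $\Lambda_n$ in total variation. It is stationary, invariant under $G$, and mixing.

\head{Proof}
Let $B$ be the ball of radius $r$ about the origin. A random level $n$ grid fails to contain $B$ in one tile with probability at most $2dr/\ell_n$.

In $\Lambda_{n+1}$, let $Q$ be the top tile containing the origin, with coordinate map $y$. Let it draw its level $n$ grid whether or not it is kept, and let $Q'$ be the tile of that grid containing the origin, with corner $c$. Given $Q'$ and the rotation of $Q$, the point $y(c)$ is uniform on a translate of $[0,1]^d$ by a vector of length at most $\delta_{n+1}$. This translate contains the support of $\chi_{\delta_{n+1}}$. So, given $Q'$, both tiles are kept with probability exactly $s_{n+1}\int\chi_{\delta_{n+1}}=s_n$.

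The field generated by $Q'$ therefore has the same law as the field generated by the top tile of $\Lambda_n$ at the origin. These two fields agree on $B$ with $\Lambda_{n+1}$ and $\Lambda_n$ respectively, unless one of three grids cuts $B$. The laws of $\Lambda_{n+1}$ and $\Lambda_n$ on $B$ thus differ by at most $6dr/\ell_n$. Summing over $n$ gives consistent limit laws on all balls, and the stated bound. Smoothness, the bounds and the invariances pass to the limit.

For mixing, fix $r$ and take $k\ge1$ with $\delta_k\ell_k\ge r$. In $\Lambda_n$, $n\ge k$, call $z$ good if it lies in a kept level $k$ tile with coordinates in $[4\delta_k,1-4\delta_k]^d$. By (\ref{cover}) this fails with probability $\epsilon_k=1-s_k(1-8\delta_k)^d$. If $z$ is good, every tile of the next grid which meets $B+z$ has its corner where $\chi_{\delta_k}=1$, and is kept. Given the level $k$ tiles, the field $\Lambda_n(z+\cdot)$ on $B$ then has one fixed law, that generated by a complete level $k-1$ grid.

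If $0$ and $v$ are both good and $|v|>\sqrt d\,\ell_k$, they lie in different tiles, which develop independently. So the joint law of the fields on $B$ and $B+v$ is within $2\epsilon_k$ of a product law, uniformly in $n$. Since $\epsilon_k\to0$, the field $\Lambda$ is mixing.
\done

We call the Cox process with intensity $\Lambda$ a \emph{nested grid process}. By (\ref{cover}), $\Lambda(0)$ is not constant unless all patterns vanish, so the process is then not Poisson.

\subsection{Marginal Likelihood}

Given the intensity, the likelihood relative to a Poisson process of rate $\beta_0$ factorizes over non-overlapping tiles. Let $F_k(\omega,j)$ be the expected factor contributed by a kept tile $(k,\omega,j)$. It equals one if the tile misses $W$. With $y=y_{0,\omega,j}$,
\begin{equation}
\label{rec0}
F_0(\omega,j)=\sum_a\pi_a\prod_{i=1}^M\left\{1+\frac{f_a(y(z_i))}{\beta_0}\right\}\exp\left\{-\int_Wf_a(y(z))\,dz\right\}.
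\end{equation}
Children are kept and developed independently once their grid is drawn, so
\begin{equation}
\label{rec}
F_k(\omega,j)=\int\prod_{j'}\Big[1+\chi_{\delta_k}\big(y_{k,\omega,j}(c_{k-1,\omega',j'})\big)\big\{F_{k-1}(\omega',j')-1\big\}\Big]\,\mu(d\omega').
\end{equation}
In the same way, and by Lemma 1,
\begin{equation}
\label{top}
p_X(z_1,\ldots,z_M)=\beta_0^Me^{-\beta_0|W|}\lim_{n\to\infty}\int\prod_j\Big[1+s_n\big\{F_n(\omega,j)-1\big\}\Big]\,\mu(d\omega).
\end{equation}
Every integral here has dimension at most $d(d+1)/2$, whatever the window and the data.

\head{Theorem 4}
Fix a nested grid process in dimension $d$. Let $W\subset[-D,D]^d$, $D\ge1$, be a box with rational corners, let $z_1,\ldots,z_M\in W$ have rational coordinates, and let $b\ge1$. A deterministic algorithm computes $p_X(z_1,\ldots,z_M)$ with relative error at most $2^{-b}$, in time polynomial in $D$, $b$ and the bit length of the input. The degree of the polynomial depends only on $d$.

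\medskip\noindent
A proof is given in the Appendix. The cost is polynomial in the number of digits, as it is for the exponential function, and the bound holds for every data set. By (\ref{post}) it extends to the posterior moments of $\Lambda$.

The last theorem shows that these processes can stand in for any stationary Cox process with square integrable intensity. Its second assertion concerns one fixed approximating process on arbitrarily large windows.

\head{Theorem 5}
Let $P^*$ be the law of a Cox process on $\R^d$ whose intensity function $\Lambda^*$ is measurable, stationary and invariant under $G$, with $\E\,\Lambda^*(0)^2<\infty$. For every ball $B$ and $\epsilon>0$ there is a nested grid process with group $G$ whose law $P$ satisfies
$$d_{TV}\left(P^*_B,P_B\right)\le\epsilon\qquad\text{and}\qquad\limsup_{m\to\infty}\ m^{-d}\,\KL\left(P^*_{[0,m]^d}\,\big\|\,P_{[0,m]^d}\right)\le\epsilon.$$
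Here subscripts denote restriction to a window, and $m$ runs through the integers.

\medskip\noindent
A proof is given in the Appendix.

\section{Illustration}
\label{illus}

We give a Poisson driven version of Section~\ref{plane} in which everything is elementary. Space is a circle made of $S$ unit cells. On it, $N=2q+1<S$ particles each advance one cell at the jumps of a Poisson process with intensity $\gamma(t)$, and are conditioned never to meet, in the sense of the following Doob transform.

Let $\varrho=e^{2\pi i/S}$. Since $N$ is odd, the probability of passing between two configurations without a collision is the determinant of the one-particle transition probabilities (Karlin and McGregor, 1959). The functions $x\mapsto\varrho^{lx}$ are eigenfunctions for one particle. By the Cauchy--Binet formula,
$$h(x_1,\ldots,x_N)=\det\left[\varrho^{lx_j}\right]_{|l|\le q,\ j\le N}\ \propto\ \prod_{i<j}\sin\frac{\pi(x_j-x_i)}{S}$$
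is a left and right eigenfunction for $N$ particles. The product is positive on $0\le x_1<\cdots<x_N<S$. We transform by it and start from the invariant law, which is proportional to $|h|^2$.

The joint law at several times is then proportional to $\bar h$ at the first time, times the transition determinants, times $h$ at the last time. For such a product the theorem of Eynard and Mehta (1998) gives determinantal correlations, and here the kernel is
$$k(z,z')=\frac1S\sum_{|l|\le q}e_l-\frac{\mathbf 1(t<t')}{S}\sum_{l=0}^{S-1}e_l,\qquad e_l=\varrho^{\,l(\lfloor x\rfloor-\lfloor x'\rfloor)}\exp\left\{(\varrho^l-1)\int_t^{t'}\gamma\right\}.$$

Take $\Lambda(t,x)=\beta_0+wY(t,x)$, where $Y(t,x)$ indicates that the cell containing $x$ is occupied at time $t$. If the whole circle is observed during $[0,T]$, the integral of $\Lambda$ is not random. For distinct event times, (\ref{lik}) becomes
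$$p_X(z_1,\ldots,z_M)=\det\left[\beta_0\mathbf 1(i=j)+w\,k(z_i,z_j)\right]\ \exp\left\{-(\beta_0S+wN)\,T\right\}.$$
As in Wang and Walker (2023), this is a homogeneous polynomial of degree $M$ in $(\beta_0,w)$ times an exponential. It costs $O(M^2S+M^3)$ operations, although the hidden Markov chain has $\binom SN$ states. There is no conflict with Theorem 3, because the cells are fixed.

\section{Discussion}

Cox processes in several dimensions can be stationary and mixing and still have likelihoods which are calculated without sampling a latent field. The two constructions serve different purposes. The planar determinant is a formula for events along filaments, or for sources moving on a line. The nested grids show that isotropy, smoothness and flexibility are no obstacle in principle. We do not claim that they are practical: the degree of the polynomial is large, its coefficients depend on the model and hence on $\epsilon$ in Theorem 5, and our bound on the rate of mixing is slow. Neither construction evaluates the likelihood of a Thomas or log Gaussian process itself.

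Theorem 3 says nothing about singular directing measures. It remains open whether a non-Poisson mixing Cox process with a determinant likelihood can be isotropic in the plane, or can exist at all in three dimensions.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Adams, R.P., Murray, I. and MacKay, D.J.C. (2009). Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. \emph{Proc.\ 26th ICML}.
\item Baudin, M. (1981). Likelihood and nearest-neighbor distance properties of multidimensional Poisson cluster processes. \emph{J.\ Appl.\ Probab.} 18.
\item Borodin, A. (2008). Loop-free Markov chains as determinantal point processes. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 44.
\item Claeys, T. and Glesner, G. (2023). Determinantal point processes conditioned on randomly incomplete configurations. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 59.
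\item Daley, D.J. and Vere-Jones, D. (2008). \emph{An Introduction to the Theory of Point Processes}, Vol.\ II, 2nd ed. Springer.
\item Diaconis, P. and Forrester, P.J. (2017). Hurwitz and the origins of random matrix theory in mathematics. \emph{Random Matrices Theory Appl.} 6.
\item Eynard, B. and Mehta, M.L. (1998). Matrices coupled in a chain: I. Eigenvalue correlations. \emph{J.\ Phys.\ A} 31.
\item Gartrell, M., Brunel, V.-E., Dohmatob, E. and Krichene, S. (2019). Learning nonsymmetric determinantal point processes. \emph{NeurIPS} 32.
\item Gon\c{c}alves, F.B. and Gamerman, D. (2018). Exact Bayesian inference in spatiotemporal Cox processes driven by multivariate Gaussian processes. \emph{J.\ R.\ Stat.\ Soc.\ B} 80.
\item Huang, H. and Oeding, L. (2017). Symmetrization of principal minors and cycle-sums. \emph{Linear Multilinear Algebra} 65.
\item Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J.\ Math.} 9.
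\item Katori, M. and Tanemura, H. (2010). Non-equilibrium dynamics of Dyson's model with an infinite number of particles. \emph{Comm.\ Math.\ Phys.} 293.
\item Kawamura, A., M\"uller, N., R\"osnick, C. and Ziegler, M. (2015). Computational benefit of smoothness. \emph{J.\ Complexity} 31.
\item Kingman, J.F.C. (1964). On doubly stochastic Poisson processes. \emph{Proc.\ Cambridge Philos.\ Soc.} 60.
\item Kolaczyk, E.D. (1999). Bayesian multiscale models for Poisson processes. \emph{J.\ Amer.\ Statist.\ Assoc.} 94.
\item Lavancier, F., M{\o}ller, J. and Rubak, E. (2015). Determinantal point process models and statistical inference. \emph{J.\ R.\ Stat.\ Soc.\ B} 77.
\item Loewy, R. (1986). Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.} 78.
\item Macchi, O. (1975). The coincidence approach to stochastic point processes. \emph{Adv.\ Appl.\ Probab.} 7.
\item McCullagh, P. and M{\o}ller, J. (2006). The permanental process. \emph{Adv.\ Appl.\ Probab.} 38.
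\item M{\o}ller, J. (2003). Shot noise Cox processes. \emph{Adv.\ Appl.\ Probab.} 35.
\item M{\o}ller, J., Syversveen, A.R. and Waagepetersen, R. (1998). Log Gaussian Cox processes. \emph{Scand.\ J.\ Statist.} 25.
\item M{\o}ller, J. and Vihrs, N. (2022). Determinantal shot noise Cox processes. \emph{Stat} 11.
\item M{\o}ller, J. and Waagepetersen, R. (2017). Some recent developments in statistics for spatial point patterns. \emph{Annu.\ Rev.\ Stat.\ Appl.} 4.
\item Nagao, T. and Forrester, P.J. (1998). Multilevel dynamical correlation functions for Dyson's Brownian motion model of random matrices. \emph{Phys.\ Lett.\ A} 247.
\item Ornstein, D.S. (1972). On the root problem in ergodic theory. \emph{Proc.\ Sixth Berkeley Symp.}, Vol.\ II.
\item Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.
\item Spohn, H. (1987). Interacting Brownian particles: a study of Dyson's model. In \emph{Hydrodynamic Behavior and Interacting Particle Systems}. Springer.
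\item Wang, S. and Walker, S.G. (2023). A non-homogeneous count process: marginalizing a Poisson driven Cox process. arXiv:2304.06916.
\item Wong, W.H. and Ma, L. (2010). Optional P\'olya tree and Bayesian inference. \emph{Ann.\ Statist.} 38.
\end{list}}

\section*{Appendix}

\head{Proof of Theorem 1}
Consider the series
$$J_M(s;\mathbf z)=\sum_{n\ge0}\frac{(-s)^n}{n!}\int_{W^n}m_{M+n}(\mathbf z,y_1,\ldots,y_n)\,dy.$$
The sum of the absolute values of its terms has integral $\E[\xi(W)^Me^{|s|\xi(W)}]<\infty$ over $\mathbf z$. So $J_M$ is entire in $s$ for almost every $\mathbf z$, and $J_M(1;\mathbf z)=p_X(\mathbf z)$. Also $J_0(s)=\E\,e^{-s\xi(W)}$.

Expand $m_{M+n}$ as a sum over permutations. Each permutation is specified by a permutation $\pi$ of the $M$ data labels, an ordered list of $y$ labels inserted between each $i$ and $\pi(i)$, and a set of cycles on the remaining $y$ labels. Inserting a label reverses the sign. A list of length $k$ therefore contributes $s^kK_{k+1}(z_i,z_{\pi(i)})$ after integration, where $K_1=K$ and $K_{k+1}$ is the iterated kernel. A cycle of length $k$ contributes $-s^k\tau_k$, where $\tau_1=\int_WK(z,z)\,dz$ and $\tau_k=\text{tr}\,K^k$ for $k\ge2$. On $k$ labels there are $k!$ lists and $(k-1)!$ cycles, so
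$$J_M(s;\mathbf z)=\exp\left(-\sum_{k\ge1}\frac{s^k\tau_k}{k}\right)\det\left[\sum_{k\ge0}s^kK_{k+1}(z_i,z_j)\right].$$
The rearrangement is valid for small $s$, since the same sums with $|K|$ in place of $K$ converge geometrically by the Cauchy--Schwarz inequality.

For $M=0$, analytic continuation gives $\E\,e^{-s\xi(W)}=e^{-s\tau_1}\det_2(I-sK)$ for all $s$. The left side is positive for real $s$, so $I-sK$ is invertible on a complex neighbourhood of $[0,1]$. The entries of the last determinant continue analytically to that neighbourhood as
$$K(z_i,z_j)+s\int_WK(z_i,y)\left[(I-sK)^{-1}K(\cdot,z_j)\right](y)\,dy.$$
Setting $s=1$ proves (\ref{detlik}). The likelihood of the observed data is almost surely positive, so $L(\mathbf z,\mathbf z)$ is invertible. The posterior kernel follows from (\ref{post}) and the Schur complement formula.
\done

\head{Proof of Theorem 3}
The use of cycle products and diagonal conjugation to study principal minors is standard (Loewy, 1986). Matrices whose principal minors depend only on their order, which arise in Steps 3 and 4, are studied by Huang and Oeding (2017). No result from those papers is needed.

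We may assume that $\Lambda(0)$ is not almost surely constant. The norm $\|\Lambda(z+h)-\Lambda(z)\|_4$ does not depend on $z$. Integrating its fourth power over a cube and using continuity of translation shows that $\Lambda$ is continuous in $L^4$.

Let $\tilde{\text P}$ have the positive bounded density $e^{-\xi(W)}/p_X(\emptyset)$ with respect to $\text P$. The hypothesis says that $\tilde\E\prod_i\Lambda(z_i)=\det[L(z_i,z_j)]$ for $M\le4$. Let $\zeta(z)$ be $\Lambda(z)$ standardized to mean zero and variance one under $\tilde{\text P}$. It is continuous in $L^4(\tilde{\text P})$. For a list $z_1,\ldots,z_n$ write
$$r_{ij}=\tilde\E\,\zeta(z_i)\zeta(z_j),\qquad m_{ijk}=\tilde\E\,\zeta(z_i)\zeta(z_j)\zeta(z_k).$$
Fix $z_0\in W$ and an open ball $B\subset W$ about it on which all correlations exceed $1/2$.

\step{Step 1: real matrices}
For almost every list in $B$, subtract the means from the diagonal of $[L(z_i,z_j)]$ and divide the rows by the standard deviations. By multilinearity the resulting matrix $A$ has principal minors
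\begin{equation}
\label{minors}
\det A_S=\tilde\E\prod_{i\in S}\zeta(z_i),\qquad |S|\le4.
\end{equation}
Hence $A_{ii}=0$ and $A_{ij}A_{ji}=-r_{ij}$. Put $T_{ijk}=A_{ij}A_{jk}A_{ki}$. Then $T_{ijk}$ and $T_{ikj}$ are the two roots of
\begin{equation}
\label{roots}
T^2-m_{ijk}\,T-r_{ij}\,r_{jk}\,r_{ik}=0,
\end{equation}
which are real and of opposite signs.

Conjugating by a diagonal matrix, we can make $A_{1j}=1$ for all $j>1$. Then $A_{j1}=-r_{1j}$ and $A_{jk}=-T_{1jk}/r_{1k}$. So $A$ is real, and its off-diagonal entries are bounded and bounded away from zero, uniformly over lists. Passing to limits, \emph{every} list in $B$, with repeated points allowed, has a real matrix satisfying (\ref{minors}) and $A_{1j}=1$. Call any such matrix admissible.

Write $i\to j$ when $A_{ij}>0$. Exactly one of $i\to j$ and $j\to i$ holds, we always have $1\to j$, and these arrows are preserved in limits.

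\step{Step 2: one determinant}
Call four labels ordered if, after renaming them $1,2,3,4$, we have $i\to j$ whenever $i<j$. In that case $T_{ijk}$ is the negative root of (\ref{roots}) for $i<j<k$. For any cycle of length four,
\begin{equation}
\label{cycle}
A_{ij}A_{jk}A_{kl}A_{li}=-T_{ijk}\,T_{ikl}/r_{ik}.
\end{equation}
Suppose that $r_{13}=r_{24}=1$, that the other four correlations equal $r$, and that $T_{ijk}=-r\theta$ and $T_{ikj}=r/\theta$ for all $i<j<k$, with $\theta>0$. The three pairings contribute $1+2r^2$ to the determinant. The six cycles enter with a minus sign, and by (\ref{cycle}) their products are $-r^2\theta^2$, $-r^2/\theta^2$, and $r$ four times. With $m=1/\theta-\theta$ we obtain
\begin{equation}
\label{det4}
\det A_{\{1,2,3,4\}}=1-4r+(m^2+4)\,r^2.
\end{equation}

\step{Step 3: two values}
Let $m(z)=\tilde\E\,\zeta(z)^3$, and define $\theta(z)>0$ by $m(z)=1/\theta(z)-\theta(z)$. Take an admissible matrix for five copies of a point $z\in B$. Among the labels $2,\ldots,5$, some label points to two others. Together with label $1$ these three are ordered. Step 2 applies with $r=1$ and gives $\tilde\E\,\zeta(z)^4=1+m(z)^2$. This says that $\tilde\E\{\zeta(z)^2-m(z)\zeta(z)-1\}^2=0$, so
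\begin{equation}
\label{two}
\zeta(z)^2=1+m(z)\,\zeta(z)\quad\text{almost surely}.
\end{equation}
Thus $\Lambda(z)$ takes two values.

\step{Step 4: a linear order}
We claim that if $B$ is small enough, no admissible matrix has a cycle $i\to j\to k\to i$. Such a cycle cannot contain label $1$. If the claim failed for balls shrinking to $z_0$, a limit would give an admissible matrix for four copies of $z_0$ with $2\to3\to4\to2$.

Write $\theta=\theta(z_0)$. The roots of (\ref{roots}) are now $1/\theta$ and $-\theta$, and $A_{jk}=-T_{1jk}$. Hence $A_{23}=A_{34}=A_{42}=\theta$. Then $T_{234}=\theta^3$ must be the positive root, so $\theta=1$ and $m(z_0)=0$. The matrix is skew-symmetric, with determinant
$$(A_{12}A_{34}-A_{13}A_{24}+A_{14}A_{23})^2=9.$$
But Step 3 gives $\tilde\E\,\zeta(z_0)^4=1$. This contradiction proves the claim. For such a $B$, the arrows of any admissible matrix define a linear order on its labels.

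\step{Step 5: a crossing}
In any two-dimensional plane through $z_0$, choose four points of $B$, one of them in the interior of the triangle formed by the others. They are joined by six segments, and two segments with no common endpoint are disjoint. Divide each segment into $n$ equal parts, list each vertex and division point once, and take an admissible matrix.

Place the labels around a circle in the order given by Step 4. Call the four vertices $a,b,c,d$ in this order. Joining successive division points of the segment $ac$ by chords gives a path in the disc from $a$ to $c$, and the segment $bd$ gives a path from $b$ to $d$. Their endpoints alternate on the circle, so the paths meet. They share no label, so two of their chords cross. We have found four ordered labels, of which the first and third are neighbours on one segment, and the second and fourth are neighbours on a disjoint segment.

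Let $n\to\infty$ along a subsequence. We obtain points $u\ne v$ and a matrix satisfying (\ref{minors}) for the list $(u,v,u,v)$, with its labels ordered. Let $r=\tilde\E\,\zeta(u)\zeta(v)$. By (\ref{two}),
$$m_{123}=m_{134}=m(u)\,r,\qquad m_{124}=m_{234}=m(v)\,r.$$
So (\ref{roots}) gives $T_{123}=T_{134}=-r\theta(u)$ and $T_{124}=T_{234}=-r\theta(v)$. Evaluating the cycle $(1,2,3,4)$ by (\ref{cycle}), once starting from $1$ and once from $2$, shows that $\theta(u)=\theta(v)$.

Now (\ref{det4}) applies with $m=m(u)=m(v)$. On the other hand, (\ref{two}) gives $\tilde\E\,\zeta(u)^2\zeta(v)^2=1+m^2r$. Equating the two expressions,
$$(m^2+4)\,r\,(r-1)=0.$$
Since $r>1/2$, we have $r=1$. So $\Lambda(v)$ is almost surely an increasing affine function of $\Lambda(u)$. Under $\text P$ the two have the same mean and variance, and hence $\Lambda(u)=\Lambda(v)$ almost surely.

\step{Step 6: one direction}
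The set $H$ of all $h$ with $\Lambda(h)=\Lambda(0)$ almost surely is a closed subgroup of $\R^d$. Near the origin it therefore coincides with a linear subspace $V$. If $V^\perp$ had dimension two or more, Step 5, in a plane parallel to a subspace of $V^\perp$, would give arbitrarily short non-zero vectors in $H\cap V^\perp$. So $V$ contains a hyperplane $e^\perp$, which is the stated conclusion.

Finally, let $U$ be a ball small enough that $\text{Var}\,\xi(U)>0$. For all large $h\perp e$ we have $\text{Cov}\{X(U),X(U+h)\}=\text{Var}\,\xi(U)$, so $X$ is not mixing.
\done

\head{Proof of Theorem 4}
Put $N=M+D^d+b$. Constants $C$ may depend on the process, exponents $c$ depend only on $d$, and both may change from line to line. A tile of any level can meet $W$ only if $|j|_\infty\le\sqrt d\,D+2$. We restrict all indices to this range, so the products in (\ref{rec}) and (\ref{top}) have at most $CN$ factors.

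The intensity is bounded above and away from zero. Hence every conditional likelihood ratio, every $F_k$, and the integral in (\ref{top}) lie in $[e^{-CN},e^{CN}]$. By Lemma 1 it suffices to evaluate that integral for one $n\le CN$, with absolute error $e^{-CN}$. We show that quadrature does this. The principle that Gevrey smoothness permits integration in polynomial time is taken from Kawamura et al.\ (2015).

\step{Derivative bounds}
Say that $f$ has type $(A,B)$ if $|\partial^rf|\le AB^r(r!)^2$ for all $r\ge0$, where $\partial$ is the derivative in any one of its variables. Averaging preserves type. By Leibniz' rule, a product of functions of types $(A_1,B_1)$ and $(A_2,B_2)$ has type $(A_1A_2,B_1+B_2)$.

Suppose $g$ is a function of one variable of type $(A,B_1)$, and $|\partial^rh|\le B_2^r(r!)^2$ for $r\ge1$. Then $g\circ h$ has type $(A,B_2(1+B_1))$. This follows from
$$\frac{\partial^r(g\circ h)}{r!}=\sum_{l=1}^r\frac{g^{(l)}(h)}{l!}\sum_{r_1+\cdots+r_l=r}\ \prod_{i=1}^l\frac{\partial^{r_i}h}{r_i!},$$
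since the inner sum, over $r_i\ge1$, has $\binom{r-1}{l-1}$ terms and $l!\prod r_i!\le r!$. The step $\sigma$ is a standard Gevrey function of order two, that is, it has type $(C,C)$. So $\chi_{\delta_k}$, for $k\le n$, is a product of one-variable functions of type $(C,CN^2)$. Each pattern is a fixed finite sum of products of one-variable functions of type $(C,C)$.

Describe $R$ by Euler angles, so that it is a product of plane rotations. The uniform law then has a density on a box of angles which is a constant times a product of powers of sines (Diaconis and Forrester, 2017). The arguments of the patterns and cut-offs in (\ref{rec0}) and (\ref{rec}) are
$$R^{-1}z/\ell_0-j-u\qquad\text{and}\qquad(\ell_{k-1}/\ell_k)\,R^{-1}R'(j'+u')-j-u.$$
In any single variable, each of their components is affine or a trigonometric polynomial of degree one, with coefficients at most $CN$. Hence the composed patterns and cut-offs have type $(C,CN^c)$, in each variable of $z$, $\omega$ and $\omega'$.

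Call a function tame if it has type $(\exp(CN^c),CN^c)$. The rules above, with $g(t)=e^{-t}$ on $t\ge0$, show that $F_0$ is tame in $\omega$. For $k\ge1$, the variable $\omega$ enters (\ref{rec}) only through the cut-offs. So the bound $F_{k-1}\le e^{CN}$ alone shows that $F_k$ is tame, with constants which do not grow with $k$. It follows that every integrand in (\ref{rec0})--(\ref{top}), including the density of $\mu$, is tame in its variables of integration.

\step{Quadrature}
Let $f$ have type $(A,B)$ on an interval. Cut the interval into pieces of length at most $1/(2Br)$, and use the $r$-point Gauss rule on each. Its weights are positive, and it is exact for the Taylor polynomial of degree $r-1$. The error per unit length is at most
$$2AB^r\,r!\,(2Br)^{-r}\le2A\,2^{-r}.$$
Applying this in each variable, a tame function on any of our boxes is integrated with error $2^{-r}\exp(CN^c)$, using at most $C(Nr)^c$ nodes.

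Use the same nodes $\omega$ at every level. Tabulate $F_0(\omega,j)$ at these nodes by (\ref{rec0}), then $F_1,\ldots,F_n$ by (\ref{rec}), and finally evaluate the integral in (\ref{top}). Each table requires only the entries of the preceding one.

An error of at most $\eta\le1$ in one table changes the next by at most $\eta\exp(CN^c)$, because each product has at most $CN$ factors bounded by $e^{CN}$. There are at most $CN$ tables, so the final error is at most $2^{-r}\exp(CN^c)$. A value $r\le CN^c$ therefore suffices. Rounding errors are amplified by factors of the same size, so $CN^c$ bits of working precision suffice as well. Gauss nodes and weights, $\sigma$ and the elementary functions are all computable to that precision in polynomial time.
\done

\head{Proof of Theorem 5}
Let $B$ have radius $r$. Take a small rational $\delta>0$ and set $\beta_0=\delta$. Write $\mathcal H(W)$ for the Kullback--Leibler divergence of $P^*_W$ from the Poisson law of rate $\beta_0$. Between Poisson processes with intensities $\lambda$ and $\lambda'$, the divergence is at most $\int(\lambda-\lambda')^2/\lambda'$, and the total variation distance is at most $\int|\lambda-\lambda'|$. By convexity,
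$$h=\limsup_{m\to\infty}m^{-d}\,\mathcal H([0,m]^d)<\infty.$$
Choose an integer $\ell_0\ge2dr/\delta$ such that $Q=[0,\ell_0]^d$ has $\mathcal H(Q)\ge(h-\delta)|Q|$.

The patterns form a countable dense subset of the non-negative functions in $L^2([0,1]^d)$. Let $f$ be the pattern nearest to $\Lambda^*(\ell_0\,\cdot)$ in a finite list containing zero. By dominated convergence the list can be chosen so that
\begin{equation}
\label{approx}
\E\int_{[0,1]^d}\left\{\Lambda^*(\ell_0y)-f(y)\right\}^2dy\le\delta^2.
\end{equation}
Use this list as the $f_a$, with positive rational probabilities $\pi_a\ge e^{-\delta}\,\text P(f=f_a)$. Last, choose $\kappa$ so large that $(1-s_0)(1+h)\le\delta$.

\step{Total variation}
By (\ref{cover}), in $\Lambda_n$ the ball $B$ lies in one kept level $0$ tile with probability at least $s_0(1-2r/\ell_0)^d\ge1-2\delta$. On that event, move an independent copy of $\Lambda^*$ by the rigid motion carrying $Q$ to the tile. This does not change its law. Couple the pattern of the tile with the corresponding $f$, so that they differ with probability at most $\delta$.

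By (\ref{cover}) again, the coordinates of each $z\in B$ have density at most one on this event. So (\ref{approx}) bounds the expected absolute difference at $z$ between the moved field and $\beta_0+f$ by $2\delta$. Letting $n\to\infty$,
$$d_{TV}(P^*_B,P_B)\le3\delta+2\delta\,|B|.$$

\step{Divergence}
Let $P'$ be the law of the Cox process on $Q$ with intensity $\beta_0+f_a(z/\ell_0)$, where $a$ has law $\pi$. By the choice of $\pi$, joint convexity and (\ref{approx}),
$$\KL(P^*_Q\,\|\,P')\le\delta+\frac1\delta\,\E\int_Q\left\{\Lambda^*(z)-\delta-f(z/\ell_0)\right\}^2dz\le5\delta\,|Q|.$$

Let $W=[0,m]^d$, and let $\E^*$ denote expectation over data drawn from $P^*$. For a level $0$ tile inside $W$, the factor $F_0$ is the density of a moved copy of $P'$ relative to the Poisson law of rate $\beta_0$. By the invariance of $P^*$,
$$\E^*\log F_0=\mathcal H(Q)-\KL(P^*_Q\,\|\,P')\ge(h-6\delta)\,|Q|.$$
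For a tile which meets the boundary of $W$, (\ref{rec0}) bounds $\log F_0$ below by a constant. At most $O(m^{d-1})$ kept tiles meet the boundary. By (\ref{cover}), the expected number inside $W$ is $s_0m^d/|Q|+O(m^{d-1})$.

Let $q_n$ be the density of the Cox process with intensity $\Lambda_n$ on $W$, relative to the same Poisson law. It is the average of $\prod F_0$ over the positions of the kept level $0$ tiles. Jensen's inequality gives
$$\E^*\log q_n\ge s_0(h-6\delta)\,m^d-O(m^{d-1}),$$
uniformly in $n$. Since $|\log q_n|\le C\{X(W)+|W|\}$, the bound passes to the limit $q$ of the $q_n$. Now $\KL(P^*_W\,\|\,P_W)=\mathcal H(W)-\E^*\log q$, and so
$$\limsup_{m\to\infty}m^{-d}\,\KL(P^*_W\,\|\,P_W)\le h-s_0(h-6\delta)\le7\delta.$$
Both assertions follow on taking $\delta$ small enough.
\done

\end{document}
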